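# Certifying Rank Correlation and Retrieval from Convex Pairwise Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors of representation similarity, such as PARIS by Lin, Herbst and Jegelka, are trained with a pairwise logistic loss and judged by Spearman correlation $\rho$ and retrieval regret. The existing guarantee bounds $1-\rho$ linearly in that loss. We determine how far it can be improved when the targets are distinct and the scale of the scores is unrestricted.

For every nonnegative convex pairwise loss that tends to zero at large margins, a loss of $\Lambda$ times that of a constant predictor on $n$ items forces
$$\rho\ge 1-2\Lambda^{3/2}-6\Lambda/n .$$
As $n\to\infty$, this is best possible for every $\Lambda\in[0,1]$.

We also find the worst-case regret, measured in target quantiles, of retrieving $m$ of $K$ candidates at logistic loss $L$. For fixed $m$, many queries and $K^{-2}\ll L\ll K^{-1/2}$, it is asymptotic to $\big(27(m+1)KL^2/(16\pi^2m)\big)^{1/3}$. Finally, when an $O(t)$ fraction of target gaps are at most $t$, we raise the exponent of the mean squared error in the Spearman guarantee from $1/3$ to the optimal $3/5$.

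## 1 Introduction

Searching a collection of trained networks for matching layers requires a good ordering of the candidate matches. Lin, Herbst and Jegelka (2026) learn such an ordering from network weights. Their method, PARIS, fits activation-based dissimilarities with a regression loss and a pairwise logistic loss. It is then evaluated by Spearman correlation and top-five retrieval regret.

Their analysis connects the ranking loss to the correlation in two steps. Let $\Lambda$ be the ranking loss divided by that of a constant predictor. First, the fraction $e$ of misordered pairs is at most $\Lambda$. Second, without ties, $1-\rho\le 3e$. Neither constant can be improved, so the resulting bound $1-\rho\le3\Lambda$ might appear final. This raises the question we study:

> *What are the strongest guarantees on rank correlation and retrieval that follow from the value of a pairwise ranking loss?*

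The two steps cannot be tight together. The second is tight when a few items are moved a long way. To rank the intervening items at low loss, the predictor must spread their scores apart. The displaced items then have large negative margins, which a convex loss penalizes. We quantify this conflict exactly.

**Our contributions** are threefold.

*(i)* For distinct targets, we replace $3\Lambda$ by $2\Lambda^{3/2}+6\Lambda/n$ and show that the limiting curve is optimal at every point. The same curve applies to the logistic, hinge and exponential losses. At $\Lambda=1/4$ and large $n$, the certified correlation rises from $0.25$ to $0.75$.

*(ii)* For distinct targets, we bound the third moment of the normalized rank displacement by $2\Lambda^2$. Retrieval regret in target quantiles is therefore small for lists of size $K\ll\Lambda^{-2}$, whereas the misordering rate gives this only for $K\ll\Lambda^{-1}$. For the logistic loss $L$, many queries and $K^{-2}\ll L\ll K^{-1/2}$, we obtain the exact leading constant.

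*(iii)* We sharpen both terms of the joint regression and ranking bound of Lin et al., allowing ties and giving up an absolute constant. Under a linear small-gap condition, this yields the optimal exponent $3/5$ of the mean squared error.

## 2 Related work

**Guarantees for learned representation comparison.** The closest results are in Appendix C.3 of Lin et al. (2026). They include the Spearman bound recalled in Section 3.4 and a retrieval bound of $\sqrt{2K\cdot\mathrm{MSE}}$. The latter uses regression error, whereas our retrieval bounds use only the ranking loss.

**Inequalities between rank statistics.** The inequality $1-\rho\le3e$ is due to Daniels (1950). Durbin and Stuart (1951) expressed $\rho$ as a weighted count of inversions, and Diaconis and Graham (1977) compared inversions with absolute displacement. We use both facts. Exact regions are known for $\rho$ against Kendall's coefficient (Schreyer, Paulin and Trutschnig, 2017) and against Spearman's footrule (Ansari and Rockel, 2026).

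These results cannot give a superlinear bound. Cyclic shifts satisfy $1-\rho=3en/(n+1)$, so for large $n$ and $\Lambda\le1/2$, no argument using only $e\le\Lambda$ improves on $3\Lambda$.

**Surrogate losses for ranking.** The logistic ranking loss is that of RankNet (Burges et al., 2005). Calibration inequalities bound excess misordering risk by excess surrogate risk (Clémençon, Lugosi and Vayatis, 2008; Lei and Shi, 2023). Chen et al. (2009) bound listwise errors linearly by pairwise losses. Sriraman and Block (2026) analyze best-of-$N$ selection through a pairwise win-rate error. Our setting has noiseless comparisons, and our proofs use the fact that all margins come from one score vector. We know of no earlier superlinear bound on $1-\rho$ in terms of a pairwise loss.

The hinge loss on integer levels, which appears in our proofs, is the *agony* of Gupte et al. (2011). Rounding to a randomly shifted grid is a standard device.

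## 3 Guarantees from the training losses

**Notation.** There are $n\ge2$ *items* and $M=\binom n2$ comparisons between them. In PARIS, an item is a pair of representation sites. Item $i$ has target $y_i$, prediction $\widehat y_i$ and score $s_i=\tau\widehat y_i$, where $\tau>0$. We write $x_+=\max\{x,0\}$.

Spearman's $\rho$ is the Pearson correlation between the rank vectors of $y$ and $\widehat y$, with average ranks for ties. Whenever $\rho$ appears, both vectors are assumed nonconstant.

### 3.1 Problem formulation

A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, $\ell(0)>0$, and $\ell(x)\to0$ as $x\to\infty$. Such a loss is nonincreasing. The main example is the logistic loss $\log(1+e^{-x})$. With $\operatorname{sign}(0)=0$, define
$$
\mathcal L_{\rm rank}=\frac1M\sum_{i<j}\ell\big(\operatorname{sign}(y_i-y_j)(s_i-s_j)\big),
\qquad \Lambda=\frac{\mathcal L_{\rm rank}}{\ell(0)} .
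$$
For distinct targets, $r_i\in\{1,\dots,n\}$ is the increasing rank of $y_i$. The predicted rank $\pi_i$ is the increasing rank of $s_i$, with ties broken arbitrarily.

The upper bounds below are proved in Appendix A. The matching examples are in Section 4.

### 3.2 Rank correlation

Let $\Phi:[0,\infty)\to[0,\infty)$ interpolate linearly between the values
$$
\Phi\Big(\binom h2\Big)=\binom{h+1}3,\qquad h=1,2,\dots
$$

**Theorem 1 (Three-halves law).** *For every admissible loss and distinct targets,*
$$
1-\rho\le\frac{12\,\Phi(M\Lambda)}{n^3-n}\le2\Lambda^{3/2}+\frac{6\Lambda}n .
$$
*For every admissible loss and every integer $1\le h\le n$, there are scores with $M\Lambda\to\binom h2$ along which the first inequality tends to equality. In particular, as $n\to\infty$, the pair $(\Lambda,\rho)$ can approach $(\lambda,1-2\lambda^{3/2})$ for every $\lambda\in[0,1]$.*

Spearman correlation measures the second moment of the displacement $\pi_i-r_i$. Among all moments, the worst case changes at the third.

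**Theorem 2 (Moments of displacement).** *For every admissible loss, distinct targets and $p\ge1$,*
$$
\frac1n\sum_i\Big|\frac{\pi_i-r_i}n\Big|^p\le2\Lambda^{\min\{(p+1)/2,\,2\}} .
$$
*For the logistic loss and each $p$, no larger exponent is valid with a constant independent of $n$.*

### 3.3 Layer retrieval

Partition the items into $Q$ lists of size $K$, one for each query, so that $n=QK$. From each list, retrieve the $m<K$ items of smallest predicted rank. Let $R_j$ be the smallest target rank retrieved from list $j$ minus the smallest target rank in that list. The mean regret in target quantiles is
$$
\mathcal R=\frac1Q\sum_{j=1}^Q\frac{R_j}n .
$$
When $y_i=r_i/n$, this is the mean Regret@$m$ of Lin et al. As in their work, the loss compares all items, both within and across lists.

**Theorem 3 (Retrieval).** *Suppose the targets are distinct, and put $c_m=\dfrac{27(m+1)}{16\pi^2m}$.*

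*(i) For every admissible loss, $\mathcal R\le2(K\Lambda^2)^{1/3}$.*

*(ii) For the logistic loss, $\mathcal R^3\le c_mK(\mathcal L_{\rm rank}+4\mathcal R/K)^2$.*

*(iii) Let $\mathcal R^\star$ be the largest regret over all instances with $Q$ lists of size $K$ and logistic loss at most $L$. If $m$ is fixed, $Q\to\infty$, $K^2L\to\infty$ and $KL^2\to0$, then*
$$
\mathcal R^\star=(1+o(1))\,(c_mKL^2)^{1/3}.
$$

### 3.4 Joint regression and ranking supervision

We now allow ties. Let $\mathcal E=\frac1n\sum_i(\widehat y_i-y_i)^2$. For values in $[0,1]$, this is twice the standard SmoothL1 loss.

Let $F(t)$ be the fraction of comparisons with $|y_i-y_j|\le t$. Let $\Lambda^{\le t}$ be their contribution to $\Lambda$, and put $e_t=\min\{F(t),\Lambda^{\le t}\}$. Finally, let $\Gamma_n=nM/(2\sigma\widehat\sigma)$, where $\sigma$ and $\widehat\sigma$ are the Euclidean norms of the two centered average-rank vectors. Without ties, $\Gamma_n=3n/(n+1)$.

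In this notation, Lin et al. prove
$$
1-\rho\le\Gamma_n\inf_{t>0}\Big[e_t+\frac{2n}{n-1}\,\frac{\mathcal E}{t^2}\Big].\tag{1}
$$

**Theorem 4 (Joint loss control).** *There is an absolute constant $C$ such that, for every admissible loss,*
$$
1-\rho\le C\,\Gamma_n\inf_{t>0}\Big[e_t^{3/2}+\frac{e_t}n+\Big(F(t)+\frac1{n^2}\Big)\frac{\mathcal E}{t^2}\Big].
$$
*If there are no ties and $F(t)\le C_0t$ for all $t>0$, then $1-\rho=O_{C_0}(\mathcal E^{3/5}+n^{-3})$. The exponent $3/5$ cannot be increased, even for $C_0=16$ and targets and predictions in $[0,1]$.*

Under the same condition, (1) gives $O(\mathcal E^{1/3})$.

## 4 Extremal examples

### 4.1 Score prediction: one reversed block

Let $r_i=i$ and fix an integer $1\le h\le n$. Set $s_i=-\delta i$ for $i\le h$ and $s_i=i/\delta$ for $i>h$. These scores reverse the first $h$ items and keep the others in place. Hence
$$
1-\rho=\frac{2(h^3-h)}{n^3-n}.
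$$
As $\delta\downarrow0$, the cost of each comparison inside the block tends to $\ell(0)$, and every other cost tends to zero. Thus $M\Lambda\to\binom h2$. Taking $h/n\to\sqrt\lambda$ completes the sharpness claims of Theorem 1.

In this limit, the $p$-th moment in Theorem 2 tends to $\lambda^{(p+1)/2}/(p+1)$. This proves optimality for $p\le3$.

For Theorem 4, write $x=h/n$. Take $y_i=xi/(2n)$ for $i\le h$ and $y_i=\frac12+i/(2n)$ for $i>h$. Each group contains at most $2n^2t$ pairs with gap at most $t$, and gaps between the groups exceed $1/2$. Therefore $F(t)\le16t$ for all $t>0$.

Let $\widehat y$ reverse the first group and agree with $y$ elsewhere. Then $\mathcal E\le x^5/4$, while $1-\rho\to2x^3$ as $n\to\infty$ with $x$ fixed. Letting $x\to0$ shows that $3/5$ is optimal.

### 4.2 Layer retrieval: a few distant decoys

In this subsection $\ell$ is logistic and $\mu=m/(m+1)$. We use
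$$
\ell(x)=\ell(|x|)+(-x)_+,\qquad \alpha:=\int_0^\infty\ell(x)\,dx=\frac{\pi^2}{12}.\tag{2}
$$
The tent function $w_R(v)=\min\{v,m(R-v)\}$ on $[0,R]$ satisfies
$$
\int_0^R\sqrt{w_R(v)}\,dv=\tfrac23\sqrt\mu\,R^{3/2}.\tag{3}
$$

**Lemma 5.** *Let $q,k\ge1$ be integers, $R=(m+1)k$ and $n\ge(m+1)q+R$. Suppose the target order consists of $q$ winners, then background items $b_1,\dots,b_R$, then $mq$ decoys, then fillers. There are distinct scores with predicted order*
$$
b_1,\dots,b_{mk},\quad\text{decoys},\quad\text{winners},\quad b_{mk+1},\dots,b_R,\quad\text{fillers},
$$
*such that*
$$
M\mathcal L_{\rm rank}\le\tfrac43\sqrt{\alpha\mu q}\,R^{3/2}+(m+1)q\big((m+1)q+R\big).
$$

*Proof.* Let the score of $b_{i+1}$ exceed that of $b_i$ by $\delta_i=\sqrt{\alpha/(q\,w_R(i))}$, for $1\le i<R$. For now, omit the fillers and give every winner and decoy the score of $b_{mk}$. We bound the two parts of the loss in (2).

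Consider background pairs at index distance $j$. By convexity, the loss of such a pair is at most the average of $\ell(j\delta_i)$ over its $j$ gaps. Each gap occurs in at most $j$ such pairs. The total background loss is therefore at most
$$
\sum_i\sum_{j\ge1}\ell(j\delta_i)\le\sum_i\frac\alpha{\delta_i}.
$$
The negative margins have total magnitude
$$
q\sum_{i<mk}i\,\delta_i+mq\sum_{i\ge mk}(R-i)\delta_i=q\sum_iw_R(i)\delta_i .
$$
These two bounds add to $2\sqrt{\alpha q}\sum_i\sqrt{w_R(i)}$. Since $\sqrt{w_R}$ is concave and vanishes at both endpoints, the sum is at most the integral (3). This gives the first term of the claim.

At most $(m+1)q((m+1)q+R)$ comparisons involve a winner or a decoy. Each has $\ell(|x|)\le\log2<1$, which gives the second term with strict slack. Use this slack to perturb the tied scores into the required order and to add the fillers with sufficiently large, widely separated scores. ∎

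**Lower bound in Theorem 3(iii).** The hypotheses imply $K\to\infty$. Fix $\eta\in(0,1)$. Let $R$ be the largest multiple of $m+1$ not exceeding $(1-\eta)n(c_mKL^2)^{1/3}$, and let $q=Q-\lceil R/K\rceil$. Then
$$
R/n\to0,\qquad R/Q\asymp(K^2L)^{2/3}\to\infty,\qquad q/Q\to1 .
$$
Apply Lemma 5. Since $\alpha\mu c_m=9/64$, its first term is at most $(1-\eta)^{3/2}n^2L/2$. Its second term is $O(\sqrt{Q/R})$ times the first. Hence $\mathcal L_{\rm rank}\le L$ eventually.

Form $q$ lists, each containing one winner, $m$ decoys and $K-m-1$ fillers. Put the remaining items in the other lists. Each of the first $q$ lists retrieves only decoys and has $R_j>R$. Thus
$$
\mathcal R\ge\frac qQ\cdot\frac Rn=(1-\eta-o(1))(c_mKL^2)^{1/3}.
$$
Now let $\eta\to0$.

**Optimality in Theorem 2 for $p\ge3$.** Apply Lemma 5 with $m=1$, $k=\lfloor n/4\rfloor$ and $q=\lfloor\eta n\rfloor$, where $0<\eta\le1/4$. Then $\Lambda=O(\sqrt\eta)$, and every winner moves at least $k$ positions. As $n\to\infty$, the $p$-th moment is at least $(1-o(1))4^{-p}\eta$. Letting $\eta\to0$ rules out any exponent above $2$.

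### 4.3 Realization by representation sites

These examples fit the setting of PARIS. As Lin et al. compute, two centered single-feature representations at angle $\theta$ have chordal CKA distance $|\sin\theta|$. Giving each query its own candidates therefore realizes any targets in $[0,1]$.

Translate the scores to be nonnegative and take $\tau>\max_is_i$. The distance head $1-\exp(-|z-z'|)$ then outputs $\widehat y_i=s_i/\tau$ when the query is embedded at $0$ and the candidate at $-\log(1-\widehat y_i)$.

## 5 Discussion

A convex ranking loss certifies more than the misordering rate that it bounds. For Spearman correlation, one reversed block is a worst case. For retrieval under the logistic loss, the worst case in the regime of Theorem 3 is a small set of distant decoys. The gain disappears for bounded losses such as the sigmoid, since a cyclic shift with widely separated scores then has loss proportional to $1-\rho$.

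Three limits should be noted.

- The upper bounds hold for every $\tau$, but the examples for Theorems 1–3 need an unrestricted score range. We do not claim sharpness for $\tau=8$ with predictions in $[0,1]$, the setting of the PARIS experiments.
- The exact constants require distinct targets. With tied targets, we prove only Theorem 4.
- All statements concern the items on which the loss is evaluated. Certifying performance on unseen models requires the loss on those models.

# Appendix

## A Proofs of the upper bounds

### A.1 Inversions, levels and cuts

Let $r$ be a strict ranking, and let $\pi$ be any strict ranking such that $s_i<s_j$ implies $\pi_i<\pi_j$. Put
$$
d=\pi-r,\qquad H=\frac1{\ell(0)}\sum_{r_i<r_j}\ell(s_j-s_i).
$$
For distinct targets, $H=M\Lambda$.

An *inversion* is a pair with $r_i<r_j$ and $\pi_i>\pi_j$. It contributes $+1$ to $d_i$ and $-1$ to $d_j$, and $d$ is the sum of these contributions. Let $I$ be the number of inversions. Using $\sum_i\pi_i^2=\sum_ir_i^2$, we obtain the classical relations
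$$
\max_i|d_i|\le I,\qquad\sum_i|d_i|\le2I,\qquad
\tfrac12\sum_id_i^2=\sum_i\pi_id_i=\sum_{\rm inv}|\pi_i-\pi_j| .\tag{4}
$$

For $u>0$ and $\theta\in[0,1)$, let $z_i=\lfloor s_i/u+\theta\rfloor$. A *level* is the set of all items taking one attained value of $z$. Each level occupies consecutive predicted ranks. A *cut* is the half-integer separating the predicted ranks of two consecutive levels. Let $a_1,a_2,\dots$ be the level sizes, and define:

- $A=\sum_l\binom{a_l}2$, the number of pairs within levels;
- $I'$, the number of inversions between different levels;
- $B$, the sum over inversions of the number of cuts between their predicted ranks.

For uniform $\theta$, the difference $z_j-z_i$ has mean $(s_j-s_i)/u$ and takes only the floor and ceiling of that number. Consequently,
$$
\mathbb EA=\sum_{i<j}\Big(1-\frac{|s_i-s_j|}u\Big)_+,\qquad
\mathbb EB\le\frac1u\sum_{\rm inv}|s_i-s_j| .\tag{5}
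$$

**Lemma 6.** *For every admissible loss, there are $u,\theta$ with $A+I'+B\le H$.*

*Proof.* Every subgradient of $\ell$ at zero is negative. Hence $\ell(x)\ge\ell(0)(1-x/u)_+$ for some $u>0$. The function $(1-x)_+$ is affine between consecutive integers, so
$$
\mathbb E\sum_{r_i<r_j}\big(1-(z_j-z_i)\big)_+=\sum_{r_i<r_j}\Big(1-\frac{s_j-s_i}u\Big)_+\le H .
$$
Choose $\theta$ for which the sum on the left is at most $H$. A pair within a level contributes $1$. An inversion across $c\ge1$ cuts contributes at least $1+c$. ∎

Define $f_i(v)=|v-r_i|$ when $v$ lies between $r_i$ and $\pi_i$, and $f_i(v)=0$ otherwise.

**Lemma 7.** *The following hold for all $u,\theta$.*

*(a) $B=\sum_{v\text{ cut}}\sum_if_i(v)$.*

*(b) Let $J\subseteq[1,n]$ be an interval of length $R$ with integer endpoints. Let $w\ge0$ be continuous on $J$, vanish at one endpoint, and increase at rate at most $1$ in the direction away from that endpoint. Then*
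$$
\Big(\int_J\sqrt w\Big)^2\le(2A+R)\Big(\sum_{v\in J,\ v\text{ cut}}w(v)+\frac R2\Big).
$$

*Proof.* (a) By the Mann–Whitney rank-sum identity, the number of inversions across $v=k+\frac12$ is
$$
\sum_{\pi_i\le k}r_i-\frac{k(k+1)}2=\sum_{\pi_i<v<r_i}r_i-\sum_{r_i<v<\pi_i}r_i .
$$
The last two sums have equally many terms. Subtracting $v$ from each term gives $\sum_if_i(v)$. Now sum over the cuts.

(b) The cuts divide $J$ into pieces, at most one for each level, of lengths $x_l\le a_l$. Thus
$$
\sum_lx_l^2\le\sum_lx_l(a_l-1)+R\le2A+R .
$$
Let $\bar w_l$ be the mean of $w$ on piece $l$. It is at most $x_l/2$ plus the value of $w$ at the end of the piece nearer the distinguished endpoint. These ends are distinct cuts, apart from the distinguished endpoint itself, where $w=0$. Hence $\sum_l\bar w_l$ is at most the second factor in the claim.

By Jensen's inequality, $\int_J\sqrt w\le\sum_lx_l\sqrt{\bar w_l}$. Cauchy–Schwarz completes the proof. ∎

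### A.2 Rank correlation

For $h\ge2$, the slope of $\Phi$ between $\binom{h-1}2$ and $\binom h2$ is $h/2$. Thus $\Phi$ is increasing and convex. Since $\Phi(0)=0$, it is superadditive and $\Phi(x)/x$ is nondecreasing.

If $\binom{h-1}2<x\le\binom h2$, then $\Phi(x)/x\le(h+1)/3$ and $h-2\le\sqrt{2x}$. Therefore
$$
\Phi(x)\le\tfrac13x\sqrt{2x}+x .\tag{6}
$$

**Proposition 8.** *For every admissible loss, $\frac12\sum_id_i^2\le\Phi(H)$.*

*Proof.* Take the levels from Lemma 6. The sum of $|\pi_i-\pi_j|$ over all pairs in a level of size $a$ is $\binom{a+1}3$. If there is only one level, (4) gives $\frac12\sum_id_i^2\le\Phi(A)\le\Phi(H)$.

Otherwise, let $a$ and $b$ be the sizes of the two largest levels, and put $T=a+b$. Any two or more levels have average size at most $T/2$. An inversion across $c\ge1$ cuts spans $c+1$ levels, so it has $|\pi_i-\pi_j|\le(c+1)T/2$.

Define $\psi(x)=\binom{x+1}3-\frac T2\binom x2$. By (4) and Lemma 6,
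$$
\tfrac12\sum_id_i^2\le\sum_l\binom{a_l+1}3+\frac T2(I'+B)\le\sum_l\psi(a_l)+\frac T2H .
$$
Since $T\ge2$, every integer $1\le x\le T$ satisfies
$$
\psi(x)=\binom x2\Big(\frac{x+1}3-\frac T2\Big)\le0 .
$$
Moreover, $\psi(a)+\psi(b)=\psi(T)$, because
$$
\binom{T+1}3-\binom{a+1}3-\binom{b+1}3=\frac{abT}2,\qquad
\binom T2-\binom a2-\binom b2=ab .
$$
Dropping all other levels gives
$$
\tfrac12\sum_id_i^2\le\binom{T+1}3+\frac T2\Big(H-\binom T2\Big).
$$
The right side is a supporting line of $\Phi$ at $\binom T2$, so it is at most $\Phi(H)$. ∎

*Proof of Theorem 1.* The correlation of the strict rankings $r$ and $\pi$ is $\rho(\pi)=1-6\sum_id_i^2/(n^3-n)$. Proposition 8 and (6) give both inequalities for $\rho(\pi)$.

It remains to handle tied predictions. Let $\pi$ break each tie in the order opposite to $r$. Let $\bar\pi$ be the average predicted ranks, and put $x=\widehat\sigma/\sigma\in(0,1]$. Since $\bar\pi$ is the orthogonal projection of $\pi$ onto the vectors constant on tie classes, $\|\pi-\bar\pi\|^2=\sigma^2(1-x^2)$.

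Within a tie class, $r_i-r_j$ and $\pi_i-\pi_j$ have opposite signs, and $|r_i-r_j|\ge|\pi_i-\pi_j|$. Writing the covariance within each class as a sum over pairs gives $\langle r,\pi-\bar\pi\rangle\le-\|\pi-\bar\pi\|^2$. Hence
$$
\rho(\pi)\le x\rho-(1-x^2)\le\rho,
$$
where the last step uses $\rho\ge-1$. Sharpness was proved in Section 4.1. ∎

### A.3 Moments of displacement

*Proof of Theorem 2.* Take the levels from Lemma 6. Since $I\le A+I'$, we have $B+I\le H$ and $2A+I\le3H$.

Apply Lemma 7(b) to $f_i$ on the interval between $r_i$ and $\pi_i$:
$$
\tfrac49|d_i|^3\le(2A+|d_i|)\Big(\sum_{v\text{ cut}}f_i(v)+\frac{|d_i|}2\Big).
$$
Summing over $i$ and using (4) and Lemma 7(a) gives
$$
\tfrac49\sum_i|d_i|^3\le(2A+I)(B+I)\le3H^2 .
$$
Also, $\sum_i|d_i|\le2I\le2H$. Since $H\le n^2\Lambda/2$,
$$
\frac1n\sum_i\Big|\frac{d_i}n\Big|^3\le\frac{27}{16}\Lambda^2,\qquad
\frac1n\sum_i\Big|\frac{d_i}n\Big|\le\Lambda .\tag{7}
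$$
Hölder's inequality gives the claim for $1\le p\le3$. For $p>3$, use $|d_i|\le n$. Optimality was proved in Sections 4.1 and 4.2. ∎

### A.4 Layer retrieval

*Proof of Theorem 3.* Consider a list with $R_j>0$, and let $*$ be its best item. This item is not retrieved. Each of the $m$ retrieved items $i$ therefore satisfies $\pi_i<\pi_*$ and $r_i\ge r_*+R_j$.

**(i)** For any retrieved $i$, we have $R_j\le|d_i|+|d_*|$, so $R_j^3\le4(|d_i|^3+|d_*|^3)$. The lists are disjoint. Jensen's inequality and (7) give
$$
\mathcal R^3\le\frac4{Qn^3}\sum_i|d_i|^3\le\frac{27}4K\Lambda^2 .
$$

**(ii)** Put $S=\sum_jR_j$ and $Z=\frac49\mu\sum_jR_j^3$, where $\mu=m/(m+1)$. We may assume $S>0$.

Let $v$ be a cut in $(r_*,r_*+R_j)$. If $v<\pi_*$, then $f_*(v)=v-r_*$. Otherwise, each retrieved item has $\pi_i<v<r_i$, and hence $f_i(v)\ge r_*+R_j-v$. In both cases,
$$
\sum_{i\in\text{list }j}f_i(v)\ge w_{R_j}(v-r_*).
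$$
Apply Lemma 7(b) to this tent function and sum over the lists. By (3), Lemma 7(a) and $R_j\le S$,
$$
Z\le(2A+S)(B+S/2)\qquad\text{for all }u,\theta .\tag{8}
$$

By (2), the total loss splits as $M\mathcal L_{\rm rank}=N+W$, where
$$
N=\sum_{i<j}\ell(|s_i-s_j|),\qquad W=\sum_{\rm inv}|s_i-s_j| .
$$
Write $A_u=\mathbb E_\theta A$. Take square roots in (8), average over $\theta$, and apply Cauchy–Schwarz and (5). This gives $Z\le(2A_u+S)(W/u+S/2)$, that is,
$$
u(2A_u+S)\ge\frac{Zu^2}{W+uS/2}.\tag{9}
$$

For $x\ge0$, we have $\ell(x)=\int_0^\infty(u-x)_+\ell''(u)\,du$. Thus (5) gives $N=\int_0^\infty uA_u\ell''(u)\,du$. Integration by parts and the series for $\log(1+e^{-u})$ give
$$
\int_0^\infty u\,\ell''\,du=\log2,\qquad
\int_0^\infty u^2\ell''\,du=\frac{\pi^2}6,\qquad
\int_0^\infty u^3\ell''\,du=\frac92\zeta(3).
$$
The probability density $6u^2\ell''(u)/\pi^2$ on $(0,\infty)$ therefore has mean $c=27\zeta(3)/\pi^2<3.29$.

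Integrate (9) against $\ell''(u)\,du$ and apply Jensen's inequality with this density:
$$
\frac{\pi^2}6Z\le(2N+S\log2)\Big(W+\frac{cS}2\Big)\le\frac12(N+W+2S)^2 .
$$
The last step is the arithmetic–geometric mean inequality, together with $c+\log2<4$. Hence
$$
\sum_jR_j^3\le\frac{27}{4\pi^2\mu}\big(M\mathcal L_{\rm rank}+2S\big)^2 .
$$
Substituting $\sum_jR_j^3\ge Qn^3\mathcal R^3$, $M\le n^2/2$ and $S=n^2\mathcal R/K$ proves (ii).

**(iii)** If $\mathcal L_{\rm rank}\le L$, part (i) gives $\mathcal R/(KL)=O((K^2L)^{-1/3})\to0$. Part (ii) then gives $\mathcal R^3\le(1+o(1))c_mKL^2$. The matching lower bound is in Section 4.2. ∎

### A.5 Joint regression and ranking supervision

*Proof of Theorem 4.* Fix $t>0$ and write $\varepsilon_i=\widehat y_i-y_i$. Let $r$ order the items by target, breaking ties by score and then by index. A comparison with tied targets costs at most $\ell(0)$ under $r$, so this tie-breaking increases no loss.

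Let $\pi$ be any strict ranking consistent with the scores. Every inversion satisfies
$$
|y_i-y_j|\le|\varepsilon_i|+|\varepsilon_j| .\tag{10}
$$
Call $i$ *good* if $|\varepsilon_i|\le t/8$, and *bad* otherwise. Write $d=d'+d''$, where $d'$ collects the contributions of inversions between good items.

**Good items.** For $k\in\mathbb Z$, let $V_k$ contain the good items with targets in $[kt/2,\,kt/2+t)$. Each good item $i$ lies in the middle half $[kt/2+t/4,\,kt/2+3t/4)$ of one such interval. By (10), the corresponding $V_k$ contains every good item inverted with $i$. Thus $d_i'$ is the displacement of $i$ between the two rankings restricted to $V_k$.

Let $H_k$ be the quantity $H$ computed within $V_k$. By Proposition 8 and (4), the squared displacements within $V_k$ sum to at most
$$
2\Phi\Big(\min\Big\{H_k,\binom{|V_k|}2\Big\}\Big).
$$
The sets $V_k$ with even $k$ are disjoint, and all their internal target gaps are at most $t$. The arguments of $\Phi$ for even $k$ therefore sum to at most $Me_t$. The same holds for odd $k$. Superadditivity gives
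$$
\|d'\|^2\le4\Phi(Me_t).\tag{11}
$$

**Bad items.** Let $\nu$ be the largest number of items with targets in a closed interval of length $t$. Then $\binom\nu2\le MF(t)$, so $\nu^2\le4MF(t)+1$.

For bad $j$, let $U_j=\{i:|y_i-y_j|\le2|\varepsilon_j|\}$. This set contains $j$, occupies consecutive target ranks, and has size
$$
|U_j|\le\nu\big(1+4|\varepsilon_j|/t\big)\le12\nu|\varepsilon_j|/t .
$$
In any inversion contributing to $d''$, the endpoint $j$ with the larger absolute error is bad. By (10), the other endpoint lies in $U_j$. Hence
$$
|d_i''|\le|U_i|\,\mathbf 1\{i\text{ bad}\}+g_i,\qquad g_i=\#\{j\text{ bad}:i\in U_j\}.
$$
The items counted by $g_i$ have distinct ranks. The $k$-th smallest value of $|r_j-r_i|+1$ among them is thus at least $(k+1)/2$, and these values sum to at least $g_i^2/4$. Each value is also at most the corresponding $|U_j|$. Summing over $i$ gives $\sum_ig_i^2\le4\sum_{j\text{ bad}}|U_j|^2$. Consequently,
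$$
\|d''\|\le3\Big(\sum_{j\text{ bad}}|U_j|^2\Big)^{1/2}\le\frac{36\,\nu\sqrt{n\mathcal E}}t .\tag{12}
$$

**Ties.** Let $\bar r$ and $\bar\pi$ be the average-rank vectors. The bound on $\|\pi-r\|$ from (11) and (12) holds for every consistent $\pi$. By convexity, it also holds for their average $\bar\pi$.

A target tie class of size $b$ contributes $\frac12\Phi\big(\binom b2\big)$ to $\|r-\bar r\|^2$. Each tied comparison contributes $1$ to both $MF(t)$ and $M\Lambda^{\le t}$. Thus $\|r-\bar r\|^2\le\frac12\Phi(Me_t)$. Combining these estimates with (6),
$$
\|\bar r-\bar\pi\|^2=O\Big((Me_t)^{3/2}+Me_t+\big(MF(t)+1\big)\frac{n\mathcal E}{t^2}\Big).
$$
Finally, $2\sigma\widehat\sigma(1-\rho)=\|\bar r-\bar\pi\|^2-(\sigma-\widehat\sigma)^2$. Hence $1-\rho\le\Gamma_n\|\bar r-\bar\pi\|^2/(nM)$, which proves the first claim.

**The exponent $3/5$.** Suppose there are no ties and $F(t)\le C_0t$. The case $\mathcal E=0$ is immediate. Otherwise, put $x=\mathcal E^{1/5}$ and choose $t=x^2$. The bound becomes
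$$
1-\rho=O_{C_0}\big(x^3+x^2/n+x/n^2\big)=O_{C_0}\big(\mathcal E^{3/5}+n^{-3}\big).
$$
Optimality was proved in Section 4.1. ∎
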